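# Exact Exponents for Testing Survey Credibility with Locally Private Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

A survey is credible for linear regression if the model fitted on it is close to the best linear model of the population. Basu et al. (2024) test this with a small validation sample, provided that the sample is seen in the clear and that survey and population have the same noise variance. We remove both provisos and determine what the test then costs.

Suppose that the $d$ covariates have an unknown covariance of condition number at most $L$, that every validation respondent requires $\alpha$-local differential privacy, and that distance at most $\kappa$ must be told apart from distance at least $\kappa+\epsilon$. Outside a discrete set of thresholds, the answer depends on one explicit integer $k=k(L,\kappa/\epsilon)$. Up to logarithmic factors, the optimal number of respondents is $d^{2-1/k}/\alpha^2$ with sequential interaction. For $k\ge2$, it is $d^{3-1/\lfloor k/2\rfloor}/\alpha^2$ with a single round. Moreover, $\lfloor k/2\rfloor+1$ rounds attain the interactive rate, while any fewer require $\Omega(d^2/\alpha^2)$ respondents. The testers run in polynomial time, and the lower bounds hold against arbitrary local randomizers.

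## 1 Introduction

Conclusions drawn from a survey are useful only if they also hold in the population. Comparing the two distributions is infeasible in high dimension. Basu et al. (2024) therefore proposed to compare the regression models they produce, using a few new and carefully collected observations.

Their tester `SurVerify` compares the loss of the survey's model on the survey with its loss on the validation sample. This measures the distance between the models when the two noise variances agree. If they may differ, a larger loss could mean either a wrong model or a noisier population. The private versions of the tester also protect only the original survey, although the people asked to validate it answer the same sensitive questions. We ask:

> *How many locally private respondents are needed to decide whether a survey is credible, if nothing about the survey is taken on trust?*

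Fieldwork is organized in waves, and each additional wave is expensive. Publishing privatized data once, as in the scheme `Priv-n-Pub` of Basu et al., corresponds to a single wave. This leads to a second question:

> *How much can follow-up waves save, and how many are needed?*

### 1.1 Problem Formulation

**Testing Credibility of Surveys.** The population is a distribution $\mathcal D^*$ of pairs $(x,y)\in\mathbb R^d\times\mathbb R$, with least-squares linear predictor $f^*$. A survey $S$, public or private, yields a linear model $f_S$. We assume no relation between $S$ and $\mathcal D^*$. We use the distance of Basu et al., without their norm constraint on the coefficients:
$$\Delta=\big(\mathbb E_{\mathcal D^*}(f_S(x)-f^*(x))^2\big)^{1/2}.$$

**Definition 1 (Credibility Tester).** Fix $0<\kappa<\kappa+\epsilon<1$. With probability at least $2/3$, a tester must output ACCEPT if $\Delta\le\kappa$ and REJECT if $\Delta\ge\kappa+\epsilon$.

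**Private Validation.** The tester sees $S$ and questions independent respondents from $\mathcal D^*$ under $\alpha$-local differential privacy (LDP). Let $n_r$ be the least number of respondents that suffices with $r$ rounds of questions.

### 1.2 Our Contributions

Write $z=(x,\,y-f_S(x))$ and $\Sigma=\mathbb E\,xx^\top$. Fix $L>1$ and $\sigma^2\ge L+1$. Testers must be correct for all populations satisfying two assumptions.

**Assumption 1 (Conditioning).** $I\preceq\Sigma\preceq LI$.

**Assumption 2 (Light Tails).** $\Pr[|\langle v,z\rangle|>t]\le2e^{-t^2/(2\sigma^2)}$ for all unit vectors $v$ and all $t>0$.

Define
$$\nu=\frac{\log(1+2\kappa/\epsilon)}{\log\frac{\sqrt L+1}{\sqrt L-1}},\qquad k=\lceil\nu\rceil .$$
We assume that $\nu$ is not an integer; Remark 3 treats the thresholds.

**Theorem 1 (Sample Complexity).** *For all $\alpha\in(0,1]$ and all large $d$, up to a factor $O(\log^2(d/\alpha))$,*
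$$\alpha^2n_r\ \approx\ \begin{cases}d^{\,2-1/k}&\text{if } k/2<r\le\infty,\\ d^{\,2}&\text{if } k/4<r\le k/2,\\ d^{\,3-1/\lfloor k/2\rfloor}&\text{if } r=1\text{ and }k\ge2.\end{cases}$$

Theorem 1 follows from Theorems 2 and 3 below. The first exponents are:

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $r=1$ | 1 | 2 | 2 | 5/2 | 5/2 | 8/3 | 8/3 |
| $r=2$ | 1 | 3/2 | 5/3 | 2 | 2 | 2 | 2 |
| $r=3$ | 1 | 3/2 | 5/3 | 7/4 | 9/5 | 2 | 2 |
| $r\ge4$ | 1 | 3/2 | 5/3 | 7/4 | 9/5 | 11/6 | 13/7 |

For example, $L=100$ and $\epsilon=\kappa$ give $k=6$.

**1. The Cost of Interactive Validation.** The exponent is exactly $2-1/k$. Validation is therefore always polynomially cheaper than privately learning a $d$-dimensional Gaussian mean to constant Euclidean error, which takes order $d^2/\alpha^2$ respondents (Acharya et al., 2023).

**2. The Cost of Publishing Once.** The one-round exponent is exactly $3-1/\lfloor k/2\rfloor$. It tends to $3$ as the tolerance gap narrows, so interaction can save almost a full factor of $d$.

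**3. The Number of Rounds.** Exactly $\lfloor k/2\rfloor+1$ rounds are needed to use $o(d^2/\alpha^2)$ respondents, and further rounds do not improve the exponent.

One range is not settled. For $2\le r\le k/4$, which first occurs at $k=8$, we prove only that the exponent lies between $2$ and $3-1/\lfloor k/(2r)\rfloor$.

Appendix A discusses earlier work and the origins of our tools.

## 2 Notations and Preliminaries

**Notations.** $|\cdot|$ is the Euclidean norm of the entries of a vector, matrix or tensor, and $\|\cdot\|_{\rm op}$ is the operator norm. We write $\|Y\|_p=(\mathbb E|Y|^p)^{1/p}$. Constants, including those hidden in $O(\cdot)$ and $\lesssim$, depend only on $\kappa,\epsilon,L,\sigma$.

### 2.1 Linear Regression

Let $g=\mathbb E[x(y-f_S(x))]$. The normal equations give
$$\Delta^2=g^\top\Sigma^{-1}g .$$
Let $\Gamma=\mathbb E\,xz^\top$, let $\mathbf e$ be the last basis vector of $\mathbb R^{d+1}$, and identify $w\in\mathbb R^d$ with $(w,0)$. Then $\Gamma\mathbf e=g$, $\Gamma w=\Sigma w$ and $\|\Gamma\|_{\rm op}=O(1)$.

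Let $\mathsf T_m$ be the Chebyshev polynomial of degree $m$, and put
$$\tau_m=\mathsf T_m\Big(\frac{L+1}{L-1}\Big)=\cosh\Big(m\log\frac{\sqrt L+1}{\sqrt L-1}\Big).$$
Since $\cosh\log(1+2\kappa/\epsilon)=\frac{(\kappa+\epsilon)^2+\kappa^2}{(\kappa+\epsilon)^2-\kappa^2}$, the inequalities $k-1<\nu<k$ are equivalent to
$$\frac{\tau_{k-1}-1}{\tau_{k-1}+1}<\frac{\kappa^2}{(\kappa+\epsilon)^2}<\frac{\tau_k-1}{\tau_k+1}.\tag{1}$$

### 2.2 Local Differential Privacy

**Definition 2 ($r$-Round LDP Protocol).** A randomizer $Q$ is $\alpha$-LDP if $Q(E\mid z)\le e^\alpha Q(E\mid z')$ for all records $z,z'$ and events $E$. In an $r$-round protocol, respondents are divided into $r$ groups, and each sends one message through an $\alpha$-LDP randomizer. The randomizers of a round may depend on $S$, on public randomness and on all messages from earlier rounds.

The case $r=\infty$ is sequential interaction. The guarantee covers the whole record, including the response.

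## 3 `ChebVerify`: A Framework for Private Testing

Define the polynomial
$$P(\lambda)=\frac1\lambda\Big(1-\frac1{\tau_k}\mathsf T_k\Big(\frac{L+1-2\lambda}{L-1}\Big)\Big)=\sum_{m=0}^{k-1}P_m\lambda^m .$$
Our tester estimates the moments $\mu_m=g^\top\Sigma^mg$ and combines them with these coefficients. Below, $C_0,C_1$ are large constants and sign vectors are uniform on $\{\pm1\}^d$. Every call uses new respondents and new randomness.

**Algorithm 1: Subroutines**

- $\mathtt{Probe}(v,w)$. Set $M_0=C_0\log(d/\alpha)$ and take $\lceil C_0dM_0^2/\alpha^2\rceil$ respondents. Each clips $\langle v,x\rangle\langle w,z\rangle/(|v||w|)$ to $[-M_0,M_0]$, adds $\mathrm{Lap}(2M_0/\alpha)$ noise and sends the result. Return $|v||w|$ times the average, or $0$ if $|v||w|=0$.
- $\mathtt{Chain}_T(w,t)$. Repeat $t$ times: draw sign vectors $v_1,\dots,v_T$ and set $w\leftarrow\frac1T\sum_iv_i\,\mathtt{Probe}(v_i,w)$. Return $w$.

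**Algorithm 2: `ChebVerify`$(S,r)$**

1. Fit $f_S$ and announce it. For $m=0,\dots,k-1$ in parallel, compute $\hat\mu_m$ by Line 2 or Line 3.
2. If $r>k/2$, set $T=\lceil C_1d^{1-1/k}\rceil$, and let $a,b$ be two runs of $\mathtt{Chain}_T(\mathbf e,\lceil m/2\rceil)$.
   - For odd $m$, set $\hat\mu_m=\mathtt{Probe}(a,b)$.
   - For even $m$, draw $T$ sign vectors and set $\hat\mu_m=\frac1T\sum_i\mathtt{Probe}(v_i,a)\,\mathtt{Probe}(v_i,b)$.
3. If $r\le k/2$, set $h=\lfloor k/(2r)\rfloor$ and $N=\lceil C_1d^{1-1/h}\rceil$.
   - Write $m=\sum_{l=0}^h(t_l+t_l')$ in nonnegative integers, with $t_0,t_0'\le r-1$ and the others at most $r$.
   - Set $a=\mathtt{Chain}_d(\mathbf e,t_0+1)$ and $b=\mathtt{Chain}_d(\mathbf e,t_0'+1)$.
   - For each $l=1,\dots,h$, draw $N$ sign vectors and set $A_l=\frac1N\sum_i\mathtt{Chain}_d(v_i,t_l)\,\mathtt{Chain}_d(v_i,t_l')^\top$.
   - Set $\hat\mu_m=a^\top A_1\cdots A_hb$.
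4. ACCEPT if $\sum_mP_m\hat\mu_m$ is below the midpoint of $\kappa^2(1+1/\tau_k)$ and $(\kappa+\epsilon)^2(1-1/\tau_k)$. Otherwise REJECT.

**High-level Overview of the Correctness of `ChebVerify`.** The degree $k-1$ is the smallest at which a polynomial approximates $1/\lambda$ well enough to separate the two cases. The hardest moment, $g^\top\Sigma\cdots\Sigma g$, has $k+1$ factors. Each round advances one factor from either end, so the ends meet after $\lfloor k/2\rfloor+1$ rounds. With fewer rounds, the computation must also start at $h$ interior positions, each of which needs many random starting vectors.

**Theorem 2 (Correctness of `ChebVerify`).** *`ChebVerify` is an $r$-round $\alpha$-LDP credibility tester. It uses $O(d^\gamma\log^2(d/\alpha)/\alpha^2)$ respondents, where $\gamma=2-1/k$ if $r>k/2$, and $\gamma=3-1/\lfloor k/(2r)\rfloor$ otherwise.*

**Remark 1 (No Noise Model).** The theorem requires neither a linear conditional mean nor homoscedastic noise. The error probability drops to $\delta$ by a majority vote over $O(\log(1/\delta))$ parallel runs.

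## 4 Lower Bounds for Private Validation

**Theorem 3 (Optimality).** *Fix any survey $S$. For all $\alpha\in(0,1]$ and all large $d$, the following hold even if the population is promised to be Gaussian.*

1. *Every sequentially interactive tester needs $\Omega(d^{2-1/k}/\alpha^2)$ respondents.*
2. *If $k\ge2$, every one-round tester needs $\Omega(d^{3-1/\lfloor k/2\rfloor}/\alpha^2)$ respondents.*
3. *If $r\le k/2$, every $r$-round tester needs $\Omega(d^2/\alpha^2)$ respondents.*

*Proof Sketch.* We plant a random $k$-dimensional structure in $(g,\Sigma)$, so that $\mu_0,\dots,\mu_{k-2}$ do not reveal credibility. We then add full-rank Gaussian noise to $(g,\Sigma)$. Integration by parts shows that a successful tester must correlate with one polynomial of this noise,
$$\varphi(X)=X_0^\top X_1\cdots X_{k-1}X_k .$$
Parts 1 and 2 bound that correlation. The main difficulty is that a respondent's message depends nonlinearly on the noise. Part 3 shows that each round can expose only one more Lanczos vector of the planted structure. The complete proof is in Appendix D.

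**Remark 2 (Comparing Losses).** Every hard population follows a homoscedastic linear model, and $y-f_S(x)$ is standard normal in all of them. The validation loss of $f_S$ therefore has the same law whether or not the survey is credible.

**Remark 3 (Thresholds).** Theorem 2 uses only $\nu<k$, and Theorem 3 uses only $\nu>k-1$. For integer $\nu$, they apply with $k=\nu+1$ and $k=\nu$, respectively.

## 5 Conclusion

We determined the exponent of locally private credibility testing with one round and with unlimited sequential interaction, together with the number of rounds needed to reach the latter. We conjecture that Theorem 2 is also tight for $2\le r\le k/4$. It would also be useful to know the sharp dependence on $\kappa$, $\epsilon$ and $L$ when they vary with $d$.

# Appendix

## A Related Work

### A.1 Testing Regression Models

Basu et al. (2025) extend `SurVerify` to a two-sided, dimension-free tester, again with a shared noise variance and non-private validation.

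Estimating $\Delta^2$ amounts to estimating the explained variance of the residual. Without privacy, Kong and Valiant (2018) do this with sublinearly many samples and prove lower bounds. Reducing $g^\top\Sigma^{-1}g$ to the moments $\mu_m$ by polynomial approximation is their idea. Their estimators use inner products between different people's records, which are not directly available under LDP.

Hung (2026) finds the rates for detecting a nonzero regression vector under central privacy. That problem has a null hypothesis with $\kappa=0$, so the higher moments play no role. For $k=1$, our exponent agrees with the one for distributed Gaussian mean testing (Acharya et al., 2020).

### A.2 Interaction under Local Privacy

Sequential interaction does not help uniformity testing (Acharya et al., 2022). It does help some identity tests (Berrett and Butucea, 2020) and quadratic functional estimation (Butucea et al., 2023). Joseph et al. (2020) separate numbers of rounds using pointer chasing. Auddy et al. (2026) study interaction for estimating regression coefficients in a vertical federated model. To our knowledge, the rates in Theorem 1 were not known for any $k\ge2$.

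### A.3 Techniques

Our chains adapt the matrix sketches of Braverman et al. (2018), who also multiply inward from both ends. Lower bounds for linear measurements of a matrix appear in Li and Woodruff (2016) and Kacham and Woodruff (2023). They do not cover local randomizers, whose output laws are nonlinear in $\Sigma$.

Moment matching at Chebyshev nodes is classical, as is the link between moments and Lanczos coefficients (Golub and Meurant, 2010). Lemma 5 varies the rejection sampling of Bassily and Smith (2015). Lemma 6 is inspired by the Gaussian interpolation of Bansal and Sinha (2021).

## B Notations

Let $X=(X_0,\dots,X_k)$ be standard Gaussian, with $X_0,X_k\in\mathbb R^d$ and $X_e\in\mathbb R^{d\times d}$ otherwise. We view
$$\varphi(X)=\sum_{i_1,\dots,i_k}X_0[i_1]\,X_1[i_1,i_2]\cdots X_{k-1}[i_{k-1},i_k]\,X_k[i_k]$$
as a path whose *edges* are the blocks $0,\dots,k$ and whose *vertices* are the $k$ summation indices.

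| Symbol | Meaning |
|---|---|
| $\varphi^A$ | $\bigotimes_{e\in A}X_e$, summed over vertices with both edges in $A$ |
| $\nabla_B$ | one gradient in each block $e\in B$ |
| loop | a summed index whose two occurrences lie in one tensor |

A tensor that occupies $s\ge1$ edges has at most $s-1$ loops. Inequalities (E1)–(E5) are stated in Appendix E.

## C Proofs of Section 3: Correctness of `ChebVerify`

**Privacy and rounds.** Each respondent uses the Laplace mechanism once. Line 2 takes at most $\lceil(k-1)/2\rceil+1=\lfloor k/2\rfloor+1$ rounds and $O(T)$ probes. Line 3 takes at most $r$ rounds and $O(Nd)$ probes. Its decomposition of $m$ exists because $k-1\le2rh+2(r-1)$. These counts give the stated sample sizes.

**Approximation.** On $[1,L]$ we have $|\lambda P(\lambda)-1|\le1/\tau_k$, so
$$\Big|\sum_mP_m\mu_m-\Delta^2\Big|\le\Delta^2/\tau_k .$$
By (1), the two numbers in Line 4 are separated by a positive constant. It suffices to estimate each $\mu_m$ within a small constant.

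**Removing the clipping.** By Assumption 2, each respondent clips with probability at most $4e^{-M_0/(2\sigma^2)}$. For large $C_0$, nobody clips with probability at least $0.99$, so we may analyze the unclipped protocol. There, $\mathtt{Probe}(v,w)$ has mean $v^\top\Gamma w$ and variance at most $|v|^2|w|^2/d$. Since $\mathbb E\,vv^\top=I$ for sign vectors, every $\hat\mu_m$ is unbiased.

**Variance.** For $s\ge1/d$, call a random vector *$s$-flat* if its mean has norm $O(1)$ and its covariance is at most $O(s)I$. Its expected squared norm is then $O(ds)$. If $a$ is $s$-flat, $b$ is an independent $s'$-flat vector and $\|H\|_{\rm op}=O(1)$, then
$$\mathrm{Var}(a^\top Hb)\lesssim s+s'+dss'\lesssim dss'.\tag{2}$$

Given its input $w$, one step of $\mathtt{Chain}_T$ has mean $\Gamma w$. Its variance in a unit direction $u$ is at most
$$\big(\mathbb E\langle u,v\rangle^2\langle v,\Gamma w\rangle^2+|w|^2\big)/T\lesssim|w|^2/T .$$
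For $T\le d$, the step therefore maps $s$-flat vectors to $(ds/T)$-flat vectors. Starting from a unit vector, $t$ steps give a $(d^{t-1}/T^t)$-flat vector.

In Line 2, put $t=\lceil m/2\rceil$. By (2), $\mathbb E[\hat\mu_m\mid a,b]$ has variance $O(d^{2t-1}/T^{2t})$. The last round adds $O((d/T)^{2t}/d)$ for odd $m$ and $O((d/T)^{2t}/T)$ for even $m$. In both cases,
$$\mathrm{Var}\,\hat\mu_m\lesssim d^m/T^{m+1}\le d^{k-1}/T^k\le C_1^{-k}.$$

In Line 3, a summand of $A_l$ has the form $(\Sigma^{t}v+\xi)(\Sigma^{t'}v+\xi')^\top$. Given $v$, the errors $\xi,\xi'$ are independent and centered, with covariance $O(1)I$. Together with $\mathrm{Var}(v^\top Hv)\le2|H|^2$, this gives $\mathrm{Var}\langle H,A_l\rangle\lesssim|H|^2/N$ for every matrix $H$. Multiplication by $A_l$ thus maps an independent $s$-flat vector to a $(ds/N)$-flat vector. Since $a$ and $b$ are $(1/d)$-flat, (2) gives
$$\mathrm{Var}\,\hat\mu_m\lesssim d^{h-1}/N^h\le C_1^{-h}.$$
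For large $C_1$, Chebyshev's inequality proves Theorem 2. ∎

## D Proofs of Section 4: Lower Bounds

### D.1 The Hard Populations

**Lemma 4.** *There are nodes $1<\lambda_1<\dots<\lambda_k<L$ and positive weights $p_a^0,p_a^1$ such that*
$$\sum_a(p_a^1-p_a^0)\lambda_a^m=0\quad(0\le m\le k-2),$$
$$\sum_ap_a^0/\lambda_a<\kappa^2,\qquad(\kappa+\epsilon)^2<\sum_ap_a^1/\lambda_a<1 .$$

*Proof.* First take the $k$ points of $[1,L]$ at which $\mathsf T_{k-1}(\frac{L+1-2\lambda}{L-1})$ alternates between $1$ and $-1$. For $k=1$, take any point. Let $c_a$ be the value at $0$ of the $a$-th Lagrange basis polynomial; its sign is $(-1)^{a-1}$. Interpolating $1$, the monomials and the Chebyshev polynomial gives
$$\sum_ac_a=1,\qquad\sum_ac_a\lambda_a^m=0\quad(1\le m\le k-1),\qquad\sum_a|c_a|=\tau_{k-1}.$$

Put $p_a^0=\theta\lambda_a\max(-c_a,0)$ and $p_a^1=\theta\lambda_a\max(c_a,0)$. The moments match, and the two sums in the lemma equal $\theta(\tau_{k-1}\mp1)/2$. By (1), some $\theta>0$ satisfies the strict inequalities.

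Finally, contract the nodes slightly towards $(1+L)/2$ by an affine map, and add the same small constant to all weights. Both operations preserve the moment identities. ∎

For $\omega=(g,M)\in\mathbb R^d\times\mathbb R^{d\times d}$, put
$$\Sigma=\frac{M+M^\top}2,\qquad K_\omega=\begin{pmatrix}\Sigma&g\\g^\top&1\end{pmatrix}.$$
Our populations are $z\sim\mathcal N(0,K_\omega)$, with $y=f_S(x)+z_{d+1}$.

Let $\delta_a=\lambda_a-\lambda_k\le0$ and $p_a(s)=(1-s)p_a^0+sp_a^1$ for $s\in[0,1]$. Draw independent $u_1,\dots,u_k\sim\mathcal N(0,I/d)$, standard Gaussian vectors $w,w'$, and $d\times d$ matrices $G_1,\dots,G_k$ with standard Gaussian entries. Define $\omega(s)$ by
$$g=\sum_a\sqrt{p_a(s)}\,u_a+\frac\eta{\sqrt d}(w+w'),\qquad M=\lambda_kI+\sum_a\delta_au_au_a^\top+\frac\eta{\sqrt d}\sum_eG_e .\tag{3}$$

If the $u_a$ were orthonormal and $\eta=0$, the eigenvalues of $\Sigma$ would be the nodes, and $\Delta^2$ would be $\sum_ap_a(s)/\lambda_a<1$. With probability $1-e^{-\Omega(d)}$, the Gram matrix of the $u_a$ is within any fixed distance of $I$, and $w,w',G_e$ have operator norm at most $3\sqrt d$.

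Hence, for $\eta=0$ and for a small constant $\eta>0$, the following hold with probability $1-e^{-\Omega(d)}$:

- For all $s$, $K_{\omega(s)}\succeq4c_0I$ for a constant $c_0>0$.
- For all $s$, Assumption 1 holds, and so does Assumption 2 because $\|K_{\omega(s)}\|_{\rm op}\le L+1$.
- We have $\Delta<\kappa$ at $s=0$ and $\Delta>\kappa+\epsilon$ at $s=1$.

To integrate by parts, we need a distribution for every $\omega$. Call $\omega$ *regular* if $K_\omega\succeq3c_0I$. Convolve the indicator of $\{K_\omega\succeq2c_0I\}$ with a smooth product bump of width $c/d$ per coordinate, for small $c$. The result $\chi$ equals $1$ near regular points and is supported where $K_\omega\succeq c_0I$. Its derivatives of each fixed order are bounded by $d^{O(1)}$. Set
$$\mathcal D_\omega=\chi(\omega)\,\mathcal N(0,K_\omega)+(1-\chi(\omega))\,\mathcal N(0,I).$$
If $F(\omega)$ is the acceptance probability of a correct tester on $\mathcal D_\omega$, then for large $d$,
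$$\mathbb EF(\omega(0))-\mathbb EF(\omega(1))\ge1/4.\tag{4}$$

### D.2 From Private Messages to Smooth Queries

A *query protocol* adaptively chooses functions $q_i$ and observes $y_i=q_i(\omega)+\xi_i$, where the $\xi_i$ are independent standard normal variables. From now on, $y_i$ denotes these answers.

**Lemma 5.** *An $r$-round $\alpha$-LDP protocol on $\mathcal D_\omega$ can be simulated exactly by an $r$-round query protocol with five queries per respondent. Each query is smooth and satisfies*
$$|\nabla^mq(\omega)|\le\alpha\,\Xi(\omega)\qquad(1\le m\le k+2),\tag{5}$$
*where $\Xi=C$ at regular points and $\Xi=d^C$ elsewhere.*

*Proof.* For a randomizer $Q$, let $Q_0=Q(\cdot\mid z_0)$ for a fixed record $z_0$. The density $\ell(o\mid z)$ of $Q(\cdot\mid z)$ with respect to $Q_0$ lies in $[e^{-\alpha},e^\alpha]$. The message has density $\ell_\omega(o)=\mathbb E_{\mathcal D_\omega}\ell(o\mid z)$. With $\theta=(3/4)^5$, put
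$$\pi_\omega(o)=\frac{\ell_\omega(o)-\theta}{4(1-\theta)}\in[0.04,0.82],\qquad\text{so that}\qquad\int\pi_\omega\,dQ_0=\frac14 .$$

Draw $o_1,\dots,o_6\sim Q_0$ independently. For $t\le5$, ask the query $\Phi^{-1}(\pi_\omega(o_t))$, where $\Phi$ is the normal distribution function. Its answer is positive with probability $\pi_\omega(o_t)$. Output the first $o_t$ with a positive answer, or $o_6$ if there is none. The output has density $4(1-\theta)\pi_\omega+\theta=\ell_\omega$, as required.

For (5), note that $\pi_\omega(o)=\frac14+\alpha\,\mathbb E_{\mathcal D_\omega}f$ with $|f|\le1$. By the heat equation, the $m$-th derivative of $K\mapsto\mathbb E_{\mathcal N(0,K)}f$ is
$$2^{-m}(K^{-1/2})^{\otimes2m}\,\mathbb E\big[f(K^{1/2}\zeta)H_{2m}(\zeta)\big],$$
where $\zeta$ is standard Gaussian and $H_{2m}$ is the Hermite tensor. By Bessel's inequality, its norm is at most $c_0^{-m}\sqrt{(2m)!}$ when $K\succeq c_0I$. The product rule for $\chi$ and the chain rule for $\Phi^{-1}$ give (5). ∎

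By averaging, we fix the coins of the query protocol so that (4) still holds. Let $n$ now be its number of queries, and put
$$T=n\alpha^2/d .$$

### D.3 Reduction to the Path Polynomial

**Lemma 6.** *Suppose that (4) holds with $\eta>0$. Then there is a query protocol for the standard Gaussian $X$, with the same numbers of queries and rounds, whose queries satisfy*
$$|\nabla^mq_i(X)|\le\alpha d^{-m/2}\,\Xi(X)\quad(1\le m\le k+2),\qquad\|\Xi\|_p\le C_p\quad(p<\infty).\tag{6}$$
*Its acceptance indicator satisfies $|\mathbb E[\mathbf 1_{\rm acc}\varphi(X)]|\gtrsim d^{(k-1)/2}$.*

*Proof.* The function $F$ is smooth with bounded derivatives. Let $\partial_g$ and $\partial_M$ be the vector and the matrix of partial derivatives. The matrix $\partial_M$ is symmetric on functions of $(g,\Sigma)$. With everything evaluated at $\omega(s)$, put
$$D_m=\mathbb E\big[\partial_g^\top\partial_M^m\partial_gF\big],\qquad I_{a,m}=\mathbb E\big[u_a^\top(\partial_M^m\partial_gF)\big].$$
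The chain rule and Gaussian integration by parts in $u_a$ give
$$\frac{d}{ds}\mathbb EF=\sum_a\frac{p_a'}{2\sqrt{p_a}}I_{a,0},\qquad I_{a,m}=\frac1d\big(\sqrt{p_a}\,D_m+2\delta_aI_{a,m+1}\big).$$
Applying the second identity $k$ times yields
$$\frac d{ds}\mathbb EF=\sum_{m=0}^{k-1}\frac{2^{m-1}}{d^{m+1}}\Big(\sum_ap_a'\delta_a^m\Big)D_m+\frac1{d^k}\sum_a\frac{p_a'(2\delta_a)^k}{2\sqrt{p_a}}I_{a,k}.$$
By Lemma 4, the terms with $m\le k-2$ vanish. So by (4), for some $s$, one of $|D_{k-1}|,|I_{1,k}|,\dots,|I_{k,k}|$ is $\Omega(d^k)$.

Next integrate by parts in the noise of (3), using a different block for each derivative:
$$D_{k-1}=(\sqrt d/\eta)^{k+1}\,\mathbb E\big[F\cdot w^\top G_1\cdots G_{k-1}w'\big],$$
$$I_{a,k}=(\sqrt d/\eta)^{k+1}\,\mathbb E\big[F\cdot w^\top G_1\cdots G_{k-1}G_ku_a\big].$$
Thus one of these expectations has absolute value $\Omega(d^{(k-1)/2})$.

Take $X=(w,G_1,\dots,G_{k-1},X_k)$, with $X_k=w'$ in the first case and $X_k=G_ku_a/|u_a|$ in the second. Condition on all the remaining randomness. Then $X$ is standard Gaussian, and $\omega$ is an affine function of $X$ with Lipschitz constant $O(d^{-1/2})$.

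By Markov's inequality, outside a set of conditionings of probability $e^{-\Omega(d)}$, we have $|u_a|\le2$ and $\omega$ is regular with conditional probability $1-e^{-\Omega(d)}$. For these conditionings, (5) gives (6). The other conditionings contribute $o(1)$, by Cauchy–Schwarz. Hence some conditioning has both required properties. ∎

### D.4 Arbitrary Sequential Interaction

**Lemma 7.** *Under (6), if $T\le d^{1-1/k}$, then $|\mathbb E[\mathbf 1_{\rm acc}\varphi]|\lesssim T^{1/2}+T^{k/2}+1/d$.*

*Proof.* **Step 1: a linear reference experiment.** Define Gaussian measures $\gamma_i=\mathcal N(\bar X_i,\Pi_i)$ as functions of the transcript, starting from $\gamma_0=\mathcal N(0,I)$. Let $l_i$ be the projection of $q_i$ onto affine functions in $L^2(\gamma_{i-1})$. Its gradient is $a_i=\mathbb E_{\gamma_{i-1}}\nabla q_i$. Set
$$\gamma_i\propto e^{-(y_i-l_i)^2/2}\,\gamma_{i-1},\qquad\text{so that}\qquad\Pi_i=\Big(I+\sum_{t\le i}a_ta_t^\top\Big)^{-1}.$$

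Let $\mathbb P^0$ be the law of $(X,y)$ when the answers are $y_i=l_i(X)+\xi_i$. Under $\mathbb P^0$, the posterior of $X$ given $y_{\le i}$ is $\gamma_i$. Write $Y=O_*(t)$ if $\|Y\|_p\le C_pt$ under $\mathbb P^0$ for every finite $p$. Such bounds multiply, by Hölder's inequality.

Let $R_i=q_i-l_i$. Both $R_i$ and $\nabla R_i$ have mean zero under $\gamma_{i-1}$. By (6) and (E2),
$$a_i=O_*(\alpha d^{-1/2}),\qquad\nabla^mR_i=O_*\big(\alpha d^{-\max(m,2)/2}\big)\quad(0\le m\le k+1).\tag{7}$$

**Step 2: change of measure.** Put $\varrho=T/d\le d^{-1/k}$. Fix a smooth function $\psi$ with bounded derivatives, such that $\psi(t)=t$ on $[-1,1]$ and $|\psi(t)|\le\min(2,|t|)$. Let $\bar R_i=n^{-1/2}\psi(\sqrt nR_i)$.

By (7), $\sqrt nR_i$ and its derivatives are $O_*(\sqrt\varrho)$. So the event $\sqrt n|R_i|\ge1$ has probability $O(d^{-J})$ for every constant $J$. Off this event, $\bar R_i=R_i$ locally. The chain rule therefore gives $\nabla^m(\bar R_i-R_i)=O_*(\alpha d^{-J})$ for every $J$. In particular, (7) also holds for $\bar R_i$.

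Let $\mathbb P^1$ be the law with answers $l_i+\bar R_i+\xi_i$. Its density with respect to $\mathbb P^0$ is
$$\Lambda=\exp\sum_i\big(\xi_i\bar R_i-\bar R_i^2/2\big),\qquad\text{where }\xi_i=y_i-l_i(X).$$
Since $\sum_i\bar R_i^2\le4$, we have $\Lambda=O_*(1)$. For the true law $\mathbb P$,
$$\mathrm{KL}(\mathbb P^1\|\mathbb P)=\tfrac12\sum_i\mathbb E^0\big[\Lambda(\bar R_i-R_i)^2\big]=O(d^{-J})$$
for every $J$. Both laws give $\mathbb E\varphi^2=d^k$. By the Pinsker and Cauchy–Schwarz inequalities,
$$|\mathbb E[\mathbf 1_{\rm acc}\varphi]|\le\mathbb E^0\big|\mathbb E_{\gamma_n}[\Lambda\varphi]\big|+O(1/d).\tag{8}$$

**Step 3: the linear part.** Put $b_i=\Pi_{i-1}a_i/(1+a_i^\top\Pi_{i-1}a_i)^{1/2}$. The Gaussian update is
$$\bar X_i=\bar X_{i-1}+b_i\zeta_i,\qquad\Pi_i=\Pi_{i-1}-b_ib_i^\top,$$
where $\zeta_i$ is standard normal given $y_{<i}$ under $\mathbb P^0$. Hence $\sum_ib_ib_i^\top\preceq I$ and $|b_i|\le\min(1,|a_i|)$.

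For a set $A$ of edges, consider the martingale $Z_i^A=\mathbb E_{\gamma_i}\varphi^A$. We claim that, uniformly in $i$,
$$Z_i^A=O_*\big(T^{1/2}+T^{|A|/2}\big)\qquad(A\ne\emptyset).\tag{9}$$
Indeed, $Z_0^A=0$, and the Hermite expansion in $\zeta_i$ gives
$$Z_i^A-Z_{i-1}^A=\sum_{m\ge1}\frac{H_m(\zeta_i)}{m!}\,\mathbb E_{\gamma_{i-1}}\big[\partial_{b_i}^m\varphi^A\big].$$
Each term contracts some $Z_{i-1}^{A'}$, with $A'\subsetneq A$, against blocks of $b_i$, and has no loops. By (E1) and induction on $|A|$, the increment is $O_*(\alpha d^{-1/2}(1+T)^{(|A|-1)/2})$. Now (E3) proves (9).

For the whole path we need to save one factor of $T^{1/2}$. Apply the Gaussian Poincaré inequality in each $\zeta_i$, then conditional Jensen, and then $\sum_ib_ib_i^\top\preceq I$:
$$\mathbb E^0(\mathbb E_{\gamma_n}\varphi)^2\le\sum_i\mathbb E^0\langle b_i,\mathbb E_{\gamma_i}\nabla\varphi\rangle^2\le\sum_i\mathbb E^0\langle b_i,\mathbb E_{\gamma_n}\nabla\varphi\rangle^2\le\mathbb E^0|\mathbb E_{\gamma_n}\nabla\varphi|^2 .$$
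The blocks of $\nabla\varphi$ are the tensors $\varphi^A$ with $|A|=k$. Hence (9) gives
$$\mathbb E^0(\mathbb E_{\gamma_n}\varphi)^2\lesssim T+T^k.\tag{10}$$

**Step 4: the nonlinear part.** Fix the transcript and regard $\Lambda$ as a function of $X$. Let $\mathsf D_e$ be block $e$ of $\Pi_n\nabla$, and let $\mathsf D_B=\bigotimes_{e\in B}\mathsf D_e$. Parseval's identity for Hermite expansions reads
$$\mathbb E_{\gamma_n}[\Lambda\varphi]=\sum_m\frac1{m!}\big\langle\mathbb E_{\gamma_n}\nabla^m\varphi,\ \Pi_n^{\otimes m}\mathbb E_{\gamma_n}\nabla^m\Lambda\big\rangle.$$
By multilinearity of $\varphi$, this is the sum, over sets $B$ of edges, of the contraction of $Z_n^{B^c}$ with $\mathbb E_{\gamma_n}\mathsf D_B\Lambda$ along the path. By (10) and Cauchy–Schwarz, $B=\emptyset$ contributes $O(T^{1/2}+T^{k/2})$ to (8).

For the other terms, use
$$\mathsf D_B\Lambda=\Lambda\sum_{\mathcal P}\bigotimes_{E\in\mathcal P}\mathsf D_E\log\Lambda,$$
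where $\mathcal P$ runs over the partitions of $B$. Let $[\,\cdot\,]$ denote summation over the vertices with both edges in the given tensor. We claim that, for $|E|=m$,
$$[\mathsf D_E\log\Lambda]=\begin{cases}O_*(\sqrt\varrho)&m=1,\\ O_*(T^{1/2}+T^{(m-1)/2})&m\ge2.\end{cases}\tag{11}$$
Since $\nabla\xi_i=-a_i$ when the transcript is fixed,
$$\mathsf D_E\log\Lambda=\sum_i\xi_i\mathsf D_E\bar R_i-\sum_{e\in E}\sum_i(\Pi_na_i)_e\otimes\mathsf D_{E\setminus e}\bar R_i-\frac12\sum_{E'\subseteq E}\sum_i\mathsf D_{E'}\bar R_i\otimes\mathsf D_{E\setminus E'}\bar R_i .$$
By (7), (E1) and $\Pi_n\preceq I$,
$$\Big(\sum_i\big|[\mathsf D_{E'}\bar R_i]\big|^2\Big)^{1/2}=\begin{cases}O_*(\sqrt\varrho)&|E'|\le1,\\ O_*(\sqrt T)&|E'|\ge2.\end{cases}\tag{12}$$
We bound the three sums in turn, using $\varrho\le\min(1,T)$.

- The sum $\sum_i\xi_i\nabla^m\bar R_i$ is a martingale for the filtration generated by $X$ and the answers. Apply (E3) first, and only then apply $\Pi_n^{\otimes m}$ and the at most $m-1$ loops. The result is $O_*(\sqrt\varrho)$ for $m=1$ and $O_*(\sqrt T)$ otherwise.
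- Let $\mathbf A$ have rows $a_i^\top$. Then $\Pi_n\mathbf A^\top=(I+\mathbf A^\top\mathbf A)^{-1}\mathbf A^\top$ has operator norm at most $1$. So for $m=1$ the second sum is $O_*(\sqrt\varrho)$. For $m\ge2$, use Cauchy–Schwarz, (12) and $\sum_i|a_i|^2=O_*(T)$. This gives $O_*(\sqrt{T\varrho})$ for $m=2$ and $O_*(T)$ for $m\ge3$.
- By Cauchy–Schwarz and (12), the third sum is $O_*(\varrho)$ for $m=1$, $O_*(\sqrt{T\varrho})$ for $m=2$, and $O_*(T)$ for $m\ge3$.

This proves (11).

Finally, combine (9), (11), (E1) and $\Lambda=O_*(1)$. If $T\ge1$, each pair $(B,\mathcal P)$ with $B\ne\emptyset$ contributes to (8) at most a constant times
$$T^{(k+1-|B|)/2}\,T^{(|B|-|\mathcal P|)/2}\le T^{k/2}.$$
If $T\le1$, it contributes $O(T^{1/2})$. ∎

**Proof of the First Part of Theorem 3.** Suppose that $T\le c\,d^{1-1/k}$ with $c\le1$. Lemmas 6 and 7 give
$$d^{(k-1)/2}\lesssim\sqrt c\,d^{(k-1)/2}+1/d .$$
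This is false for small $c$ and large $d$. Hence $n=Td/\alpha^2=\Omega(d^{2-1/k}/\alpha^2)$. ∎

### D.5 One Round

**Lemma 8.** *Let $k\ge2$ and $h=\lfloor k/2\rfloor$. Under (6), a one-round protocol satisfies $|\mathbb E[\mathbf 1_{\rm acc}\varphi]|^2\lesssim(1+T)^h\,d^{k-2h}$.*

*Proof.* The queries are fixed functions. Let $B=\{1,3,\dots,2h-1\}$. These edges touch $2h$ distinct vertices. Let $\mathcal L=\prod_ie^{-(y_i-q_i(X))^2/2}$ be the likelihood.

Integrating by parts in the blocks of $B$ gives $\mathbb E[\mathbf 1_{\rm acc}\varphi]=\mathbb E[\mathbf 1_{\rm acc}W]$, where $W$ contracts $\bigotimes_{e\notin B}X_e$ with $\nabla_B\mathcal L/\mathcal L$ along the path. By the chain rule,
$$\frac{\nabla_B\mathcal L}{\mathcal L}=\sum_{\{E_1,\dots,E_m\}}\ \sum_{i_1,\dots,i_m}H_m(\xi)[i_1,\dots,i_m]\ \bigotimes_{l=1}^m\nabla_{E_l}q_{i_l},$$
where the outer sum runs over partitions of $B$. The vector $\xi$ is independent of $X$, and $\mathbb E\langle H_m(\xi),V\rangle^2\le m!\,|V|^2$ for every fixed tensor $V$. Therefore
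$$\mathbb EW^2\lesssim\sum_{\{E_1,\dots,E_m\}}\ \sum_{i_1,\dots,i_m}\Big\|\Big\langle\bigotimes_{e\notin B}X_e,\ Y\Big\rangle\Big\|_2^2 .$$
Here $Y(X)$ is the tensor product of the $\nabla_{E_l}q_{i_l}$ with one identity matrix for each of the $k-2h$ vertices not touching $B$.

Apply (E4) successively in each block $e\notin B$. Each application removes the factor $X_e$ and does one of three things to $Y$: it leaves $Y$ unchanged, differentiates it, or takes its divergence in block $e$. In the first two cases the indices of $e$ become free. In the third case, the product rule assigns the edge $e$ to one of the $m$ queries as an additional derivative.

Every resulting tensor is thus a contraction of $m$ derivative tensors, times at most $k-2h$ identity matrices of norm $\sqrt d$. A factor $\nabla^tq_i$ occupying $s$ edges has $1\le s\le t\le k+1$ and at most $s-1$ loops. By (6) and (E1), it contributes at most
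$$\alpha\,\Xi\,d^{-t/2}d^{(s-1)/2}\le\alpha\,\Xi/\sqrt d .$$
Each squared norm above is therefore $O((\alpha^2/d)^md^{k-2h})$. Summing over the $n^m$ indices and over the partitions, which have $m\le h$, proves the lemma. ∎

**Proof of the Second Part of Theorem 3.** Lemmas 6 and 8 give $d^{k-1}\lesssim(1+T)^hd^{k-2h}$. Hence $T=\Omega(d^{2-1/h})$. ∎

### D.6 At Most $k/2$ Rounds

**Proof of the Third Part of Theorem 3.** Take $\eta=0$ in (3), and let $\mathbf D=\mathrm{diag}(\delta_a)$. For $s\in\{0,1\}$, apply Gram–Schmidt to $\sqrt{p^s},\mathbf D\sqrt{p^s},\dots,\mathbf D^{k-1}\sqrt{p^s}$. In the resulting basis, $\mathbf D$ becomes a tridiagonal matrix $J^s\preceq0$. By rotation invariance, (3) has the same law as
$$g=\Big(\sum_ap_a^s\Big)^{1/2}v_1,\qquad M=\lambda_kI+VJ^sV^\top,$$
where $V=(v_1,\dots,v_k)$ has independent $\mathcal N(0,I/d)$ columns.

The total weight and the entries $J^s_{ab}$ with $\min(a,b)\le r-1$ are determined by the moments $\sum_ap_a^s\delta_a^m$ with $m\le2r-2$. Since $2r-2\le k-2$, they do not depend on $s$. Neither does $\mathrm{tr}\,J^s=\mathrm{tr}\,\mathbf D$.

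For $t\le r$, let $J_t^s$ keep the entries of $J^s$ with both indices at least $t$, and be zero elsewhere. Define
$$\omega_t=\Big(g,\ \ \lambda_kI+V(J^s-J^s_t)V^\top+\frac{\mathrm{tr}\,J_t^s}{d}I\Big).$$
This parameter does not depend on $s$, and it involves only $v_1,\dots,v_t$.

Let $\tilde{\mathbb P}$ be the law of $(V,y)$ when the queries of round $t$ are answered at $\omega_t$. Under $\tilde{\mathbb P}$, these queries are chosen independently of $v_t,\dots,v_k$. If $\mathbb P_s$ is the true law and $t(i)$ is the round of query $i$, then
$$\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P_s)=\frac12\sum_i\tilde{\mathbb E}\big(q_i(\omega)-q_i(\omega_{t(i)})\big)^2.$$

Fix a query $q$ of round $t$, and condition on $v_1,\dots,v_{t-1}$ and the earlier rounds. Then $\zeta=\sqrt d\,(v_t,\dots,v_k)$ is a standard Gaussian vector of dimension $O(d)$, and
$$q(\omega)-q(\omega_t)=\frac1d\langle\zeta\zeta^\top-I,\,Y\rangle,\qquad Y=(J^s_{ab})_{a,b\ge t}\otimes\int_0^1\partial_Mq\big(\omega_t+\theta(\omega-\omega_t)\big)\,d\theta .$$

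As functions of $\zeta$, both $\omega$ and $\omega_t$ have first derivative of operator norm $O((1+|V|)/\sqrt d)$. Their second derivatives, viewed as linear maps on 2-tensors, have operator norm $O(1/d)$.

Since $J_t^s\preceq0$, we have $K_{\omega_t}\succeq K_\omega-O(1/d)I$. The whole segment from $\omega_t$ to $\omega$ is therefore regular with probability $1-e^{-\Omega(d)}$. By (5), after averaging over the conditioning,
$$\|\nabla_\zeta^mY\|_2\lesssim\alpha d^{-m/2}\qquad(m=0,1,2).$$
Now (E5) gives $\tilde{\mathbb E}(q(\omega)-q(\omega_t))^2\lesssim\alpha^2/d^2$.

Thus $\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P_s)\lesssim n\alpha^2/d^2$ for both values of $s$. Pinsker's inequality and (4) force $n=\Omega(d^2/\alpha^2)$. ∎

## E Tensor and Gaussian Inequalities

The constants below do not depend on any dimension. Functions are smooth, take values in a Euclidean space, and have derivatives of polynomial growth.

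**(E1) Contractions.** *Contract tensors $A_1,\dots,A_m$ along pairs of indices ranging over $\{1,\dots,d\}$. If there are $\ell$ loops, the result has norm at most $d^{\ell/2}\prod_i|A_i|$.*

By Cauchy–Schwarz, each loop costs at most $\sqrt d$. After removing the loops, merge the tensors one at a time. Each merge is a matrix product, and $|AB|\le|A||B|$.

**(E2) Gaussian Poincaré Inequality** (Pisier, 1986). *For a Gaussian vector with covariance at most $I$ and $2\le p<\infty$, we have $\|f-\mathbb Ef\|_p\le C_p\|\nabla f\|_p$. One can take $C_2=1$.*

**(E3) Martingale Moments** (Burkholder, 1988, combined with Minkowski's inequality). *For martingale differences $Y_i$ and $2\le p<\infty$, we have $\|\sum_iY_i\|_p\le C_p(\sum_i\|Y_i\|_p^2)^{1/2}$.*

**(E4) Linear Factors.** Let $\zeta$ be a block of a standard Gaussian vector, and let $V$ be a tensor-valued function with one slot for that block. The Gaussian divergence $\boldsymbol\delta V=\langle\zeta,V\rangle-\mathrm{div}_\zeta V$ satisfies $\|\boldsymbol\delta V\|_2^2\le\|V\|_2^2+\|\nabla_\zeta V\|_2^2$ (Nualart, 2006, Section 1.3). Hence
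$$\|\langle\zeta,V\rangle\|_2\le\|V\|_2+\|\nabla_\zeta V\|_2+\|\mathrm{div}_\zeta V\|_2 .$$

**(E5) Quadratic Factors.** *For a standard Gaussian $\zeta\in\mathbb R^D$ and a matrix-valued function $Y(\zeta)$,*
$$\|\langle\zeta\zeta^\top-I,Y\rangle\|_2\lesssim\|Y\|_2+\sqrt D\,\|\nabla Y\|_2+D\,\|\nabla^2Y\|_2 .$$

*Proof.* With $(\mathrm{div}\,Y)_b=\sum_a\partial_aY_{ab}$, we have
$$\langle\zeta\zeta^\top-I,Y\rangle=\boldsymbol\delta(Y\zeta)+\langle\zeta,\mathrm{div}\,Y\rangle .$$
The $L^2$ norm of the right side is at most
$$\|Y\zeta\|_2+\|Y\|_2+\|(\nabla Y)\zeta\|_2+\|\langle\zeta,\mathrm{div}\,Y\rangle\|_2 .$$
Apply (E4) to the three terms containing $\zeta$, and use $|\mathrm{div}\,V|\le\sqrt D\,|\nabla V|$. ∎
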